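\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\Sd{\mathbb{S}^d}
\def\EX{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}
\def\bz{{\bf z}}
\def\gl{\lambda}
\def\gs{\sigma}
\def\gd{\delta}
\def\ep{\varepsilon}
\def\wX{\widetilde{X}}
\def\wG{\widetilde{\Gamma}}
\def\op{{\rm op}}
\def\tr{{\rm tr}}

\title{Sharp Generalisation Bounds for Metric and Similarity Learning\\ via Coupled Rademacher Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric and similarity learning fit a matrix to all pairs of a labelled sample. Cao, Guo and Ying bounded the generalisation error of these methods, for an arbitrary matrix norm, by a Rademacher average over disjoint pairs. In this paper we replace that average by a coupled Rademacher average over a whole array of pairs. The new average is never larger, up to an absolute constant, and it can be smaller by a power of the dimension $d$ in both models. The worst-case size of the data now enters at order $1/n$ instead of $1/\sqrt n$, although the offset is unregularised. For metric learning we prove matching lower bounds on the uniform deviation for every Schatten norm and every bounded input distribution. On the discrete cube we determine the exact order for the four standard regularisers in both models. In particular, the dimension factor for similarity learning falls from $d$ to $\sqrt d$ with the Frobenius norm, and from $\sqrt{d\ln d}$ to $\sqrt{\ln d}$ with the mixed $(2,1)$-norm. The main tool is a contraction inequality obtained from optimal transport duality.
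\end{abstract}

\section{Introduction}

Nearest-neighbour rules, clustering and retrieval all need a way of comparing two inputs, and it is often better to fit this comparison to labelled data than to fix it in advance. The usual choices are the squared Mahalanobis distance $d_M(x,x')=(x-x')^\top M(x-x')$ \cite{Xing,WS} and the bilinear similarity $s_M(x,x')=x^\top Mx'$ \cite{Chechik}. A sample of $n$ points supplies about $n^2/2$ training pairs for the matrix $M$. These pairs are strongly dependent, and a generalisation analysis has to decide how much information they carry.

Jin, Wang and Zhou \cite{Jin} treated Frobenius-norm regularisation by uniform stability. Cao, Guo and Ying \cite{CGY} allowed any regulariser $\gl\|M\|^2$ together with a learned offset. Their main theorem says that, with probability $1-\gd$, the true hinge error of the solution exceeds its empirical error by at most a constant times
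\begin{equation}\label{eq:old}
\frac1{\sqrt\gl}\Bigl(R_n+X_*\sqrt{\frac tn}\Bigr)+\sqrt{\frac tn},\qquad t=\ln\frac e\gd .
\end{equation}
Here $R_n$ is a Rademacher average over $\lfloor n/2\rfloor$ disjoint pairs, as in \cite{CLV}, and $X_*$ is the largest dual norm of a data matrix. Kar, Sriperumbudur, Jain and Karnick \cite{Kar} introduced another average $A_n$, in which all pairs share one point. Dimension dependence has been studied further in \cite{GY,VB}. Gains from the trace norm on isotropic data are known for triplet comparisons \cite{JMN} and for quadratic classifiers \cite{Latorre}. For strongly convex objectives there are fast rates \cite{LLT,YZJ} and high-probability stability bounds \cite{LLK}, and the factor $\ln n$ has recently been removed from the moment inequality behind such stability bounds \cite{NN}. With the Frobenius norm the stability term has order $X_*^2/(\gl n)$. For inputs uniform on $\{\pm1\}^d$, this term, $R_n$ and $A_n$ all become small only when $n$ reaches the order $d^2$, in either model.

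In this paper we replace (\ref{eq:old}) by
\begin{equation}\label{eq:new}
\frac1{\sqrt\gl}\Bigl(\Gamma_n+V_*\sqrt{\frac tn}+\frac{X_*t}n\Bigr)+\sqrt{\frac tn},
\end{equation}
where $\Gamma_n$ is a \emph{coupled Rademacher complexity} and $V_*\le X_*$ is a second-moment parameter (Theorem \ref{thm:main}). For every norm and distribution we have $\Gamma_n\le C\min\{R_n,A_n\}$ (Theorem \ref{thm:compare}), so (\ref{eq:new}) implies (\ref{eq:old}). In both models $\Gamma_n$ can be smaller than $R_n$ and $A_n$ by a power of $d$. The gain therefore cannot be obtained by estimating the earlier averages more carefully. We also prove matching lower bounds (Theorem \ref{thm:sharp} and Example \ref{ex:cube}). They separate the two models, which receive the same bounds in \cite{CGY}: on the cube, uniform convergence over a Frobenius ball takes order $d$ examples for similarities and order $d^2$ examples for distances.

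Two earlier ideas lie behind the proof. We regard the loss of one point against all the others as a layer of rectified units, each with its own scale, as in norm-based bounds for neural networks \cite{NTS}. We then maximise over couplings, an idea that goes back to Fernique's work on Gaussian processes (see \cite{vH}). We also use the decomposition theorems of Bednorz and Lata{\l}a \cite{BL} and of Bednorz and Martynek \cite{BMa}.

Section \ref{sec:model} describes the models. The generalisation bounds are proved in Section \ref{sec:bounds}, and Section \ref{sec:exm} evaluates them and gives the lower bounds. Section \ref{sec:conc} discusses what remains open. The Appendix states the known results that we use and proves the contraction inequality.

\medskip
\noindent{\bf Notation:} The space $\Sd$ of symmetric $d\times d$ matrices carries the trace inner product and a norm $\|\cdot\|$, with dual $\|A\|_*=\sup\{\langle A,M\rangle:M\in\Sd,\ \|M\|\le1\}$. We write $\|M\|_{(2,1)}$ for the sum of the Euclidean norms of the rows and $\|M\|_1$ for the sum of the absolute entries. Together with the spectral, Frobenius and trace norms they satisfy
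$$\|M\|_\op\le\|M\|_F\le\|M\|_\tr\le\|M\|_{(2,1)}\le\|M\|_1 .$$
The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The variables $\ep_i,\ep_i'$ are independent uniform signs. The integral of $f$ against a measure $\nu$ is written $\nu f$. Throughout, $n\ge2$ and $m=\lfloor n/2\rfloor\ge n/3$.

\section{Metric/Similarity Learning Formulation}\label{sec:model}

We use the models of \cite{CGY}. Let $\X\subset\R^d$ be bounded, let $\Y$ be a countable set of labels, and let $\bz=\{z_i=(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\Z=\X\times\Y$. Write $\rho^2=\rho\otimes\rho$, and let $U_n$ be the uniform measure on the pairs $(z_i,z_j)$ with $i\ne j$. Put $r(y,y')=1$ if $y=y'$ and $r(y,y')=-1$ otherwise.

For metric learning, let
$$X(x,x')=(x-x')(x-x')^\top,\qquad k_M(x,x')=\langle X(x,x'),M\rangle,$$
so that $k_M=d_M$. The hinge loss with offset $b$, the true error and the empirical error are
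$$\Phi_{M,b}=\bigl(1+r\,(k_M-b)\bigr)_+,\qquad \E(M,b)=\rho^2\Phi_{M,b},\qquad \E_\bz(M,b)=U_n\Phi_{M,b}.$$
Given $\gl>0$, the algorithm returns
\begin{equation}\label{eq:model}
(M_\bz,b_\bz)\in\arg\min_{M\in\Sd,\,b\in\R}\bigl\{\E_\bz(M,b)+\gl\|M\|^2\bigr\}.
\end{equation}

Similarity learning uses the loss $(1-r(s_M-b))_+$. After reversing the sign of $b$, this is the same problem with $X$ replaced by
$$\wX(x,x')=-\tfrac12\bigl(xx'^\top+x'x^\top\bigr).$$
When the two models must be distinguished, a tilde marks the quantities for similarity learning.

\section{Statistical Generalisation Analysis}\label{sec:bounds}

This section uses only that $X:\X\times\X\to\Sd$ is bounded, measurable and symmetric in its two arguments. Every statement in it therefore holds for both models. Define
$$X_*=\sup_{x,x'\in\X}\|X(x,x')\|_*,\qquad V_*=\sup_{\|M\|\le1}\bigl(\rho^2k_M^2\bigr)^{1/2}\le X_* .$$
We exclude the trivial case $X_*=0$.

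\subsection{Bounding the Solutions}

Comparison with $(M,b)=(0,0)$ gives $\|M_\bz\|\le1/\sqrt\gl$. The offset is controlled in \cite{CGY} by $|b_\bz|\le1+X_*\|M_\bz\|$, which by itself produces a term of order $X_*/\sqrt{\gl n}$. The next lemma adds that the offset can be large only when one of the two kinds of pair is rare. For a probability measure $\nu$ on $\Z\times\Z$, put $q_\nu=\min\{\nu(r=1),\nu(r=-1)\}$.

\begin{lemma}\label{lem:offset}
For every $M$ and $\nu$, the function $b\mapsto\nu\Phi_{M,b}$ has a minimiser satisfying
\begin{equation}\label{eq:offset}
(|b|-1)_+\le\sup|k_M|,\qquad (|b|-1)_+\sqrt{q_\nu}\le(\nu k_M^2)^{1/2}.
\end{equation}
If $q_\nu>0$, then every minimiser satisfies (\ref{eq:offset}).
\end{lemma}

\begin{proof}
If $q_\nu=0$, one of the values $b=\pm(1+\sup|k_M|)$ has zero loss. Otherwise the function is convex and coercive, so it has a minimiser $b$. Suppose that $b>1$. The left derivative at $b$ is not positive, which means
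$$\nu(r=-1,\ k_M<b+1)\le\nu(r=1,\ k_M\ge b-1).$$
Adding $\nu(r=-1,\ k_M\ge b+1)$ to both sides gives $\nu(r=-1)\le\nu(k_M\ge b-1)$. The case $b<-1$ follows by reversing the signs of $r$, $k_M$ and $b$. Thus $0<q_\nu\le\nu(|k_M|\ge|b|-1)$ whenever $|b|>1$. This gives the first inequality, and Chebyshev's inequality gives the second.
\end{proof}

We call a minimiser satisfying (\ref{eq:offset}) a \emph{$\nu$-optimal offset} for $M$. The solution $b_\bz$ is automatically $U_n$-optimal for $M_\bz$ if the sample contains both kinds of pair. Otherwise we choose it to be so; a similar convention is made in \cite{CGY}.

\subsection{Generalisation Bounds}

Write $z_j'=(x_j',y_j')=z_{m+j}$ for $j\le m$. The averages of \cite{CGY} and of \cite{Kar}, each formed with $m$ pairs, are
$$R_n=\frac1m\EX\Bigl\|\sum_{i=1}^m\ep_iX(x_i,x_i')\Bigr\|_*,\qquad A_n=\frac1m\EX\Bigl\|\sum_{i=1}^m\ep_iX(x_i,x_1')\Bigr\|_* .$$
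Let $\Pi$ be the set of laws of random sign matrices $\gs\in\{\pm1\}^{m\times m}$ in which every column $(\gs_{ij})_{i\le m}$ is uniform on $\{\pm1\}^m$. The dependence between columns is arbitrary. The \emph{coupled Rademacher complexity} is $\Gamma_n=\EX_\bz\widehat\Gamma_n$, where
\begin{equation}\label{eq:gamma}
\widehat\Gamma_n=\frac1{m^2}\max_{\pi\in\Pi}\EX_{\gs\sim\pi}\Bigl\|\sum_{i,j=1}^m\gs_{ij}X(x_i,x_j')\Bigr\|_* .
\end{equation}
In $A_n$ the matrix attaining the dual norm may be adapted to the shared point $x_1'$. In (\ref{eq:gamma}) one matrix has to serve all the points $x_j'$ at once.

\begin{theorem}\label{thm:main}
Let $0<\gd<1$, $t=\ln(e/\gd)$ and $\eta_n=V_*\sqrt{t/n}+X_*t/n$. With probability at least $1-\gd$, the following statements hold for all $M\in\Sd$.
\begin{itemize}
\item[(a)] For every $b\in\R$,
$$|\E(M,b)-\E_\bz(M,b)|\le C\Bigl[\|M\|(\Gamma_n+\eta_n)+|b|\sqrt{t/n}\Bigr].$$
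\item[(b)] For every offset $b$ that is $U_n$-optimal or $\rho^2$-optimal for $M$,
$$|\E(M,b)-\E_\bz(M,b)|\le C\Bigl[\|M\|(\Gamma_n+\eta_n)+\sqrt{t/n}\Bigr].$$
\end{itemize}
In particular, simultaneously for all $\gl>0$, the solution of (\ref{eq:model}) satisfies
\begin{equation}\label{eq:main}
|\E(M_\bz,b_\bz)-\E_\bz(M_\bz,b_\bz)|\le C\biggl[\frac1{\sqrt\gl}\Bigl(\Gamma_n+V_*\sqrt{\frac tn}+\frac{X_*t}n\Bigr)+\sqrt{\frac tn}\biggr].
\end{equation}
\end{theorem}

\begin{proof}
We separate the contribution of the offset, bound the remaining process in expectation and then in $L^p$, and finally return to the offset.

{\bf\em Step 1}: For $\tau\in\R$ let $\phi_\tau(u)=(u+\tau)_+-\tau_+$. This function is $1$-Lipschitz, $|\phi_\tau(u)|\le|u|$, and $\phi_{a\tau}(au)=a\phi_\tau(u)$ for $a>0$. Let $\theta^\pm$ be the indicator of $\{r=\pm1\}$ and put
$$\cH=\bigl\{\theta\,\phi_\tau(k_M):\ \|M\|\le1,\ \tau\in\R,\ \theta\in\{1,\theta^+,\theta^-\}\bigr\},$$
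$$\Delta=\sup_{h\in\cH}|U_nh-\rho^2h|,\qquad\Delta_0=|U_n\theta^--\rho^2\theta^-| .$$
We have
$$\Phi_{M,b}=\theta^+\phi_{1-b}(k_M)+\theta^-\phi_{1+b}(k_{-M})+\theta^-\bigl[(1+b)_+-(1-b)_+\bigr]+(1-b)_+ .$$
By homogeneity it follows that, for all $M$ and $b$,
\begin{equation}\label{eq:split}
|\E(M,b)-\E_\bz(M,b)|\le2\|M\|\Delta+2|b|\Delta_0 .
\end{equation}
Moreover $u^2=2\int_0^{X_*}[\phi_{-\tau}(u)+\phi_{-\tau}(-u)]\,d\tau$ for $|u|\le X_*$. Hence
\begin{equation}\label{eq:square}
k_M^2/(4X_*)\ \hbox{ is an average of members of $\cH$ whenever }\|M\|\le1 .
\end{equation}

{\bf\em Step 2}: Let $\rho_m$ and $\rho_m'$ be the empirical measures of $(z_i)_{i\le m}$ and of $\bz'=(z_j')_{j\le m}$, and set
$$Z=\sup_{h\in\cH}\bigl|\bigl((\rho_m-\rho)\otimes\rho_m'\bigr)h\bigr|,\qquad Z'=\sup_{h\in\cH}\bigl|\bigl(\rho\otimes(\rho_m'-\rho)\bigr)h\bigr| .$$
Replacing the first factor $\rho$ in $Z'$ by $\rho_m$ can only increase its moments, by Jensen's inequality. The result has the law of $Z$, because each $h$ is symmetric. Also, $U_nh$ is the average of $(\rho_m\otimes\rho_m')h$ over all permutations of the sample. Therefore, for $p\ge1$,
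\begin{equation}\label{eq:decouple}
\|Z'\|_{L^p}\le\|Z\|_{L^p},\qquad\|\Delta\|_{L^p}\le\|Z+Z'\|_{L^p}\le2\|Z\|_{L^p}.
\end{equation}
Given $\bz'$, the variable $Z$ is the supremum of an ordinary empirical process, indexed by the functions $f_h=\frac1m\sum_jh(\cdot,z_j')$. We symmetrise and apply the contraction inequality (Lemma \ref{lem:contraction} in the Appendix) to the matrices $(k_M(x_i,x_j'))_{i,j}$ with $\|M\|\le1$, once for each choice of $\theta$. This gives
\begin{equation}\label{eq:cond}
\EX[Z\mid\bz']\le\frac2{m^2}\EX\Bigl[\sup_{h\in\cH}\Bigl|\sum_{i,j}\ep_ih(z_i,z_j')\Bigr|\ \Big|\ \bz'\Bigr]\le CG,\qquad G:=\EX[\widehat\Gamma_n\mid\bz'].
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\EX\Delta\le2\EX Z\le C\Gamma_n .
\end{equation}

{\bf\em Step 3}: We have $|f_h|\le X_*$ and $\rho f_h^2\le v^2$, where
$$v^2=\sup_{\|M\|\le1}\frac1m\sum_{j=1}^m\EX_xk_M(x,x_j')^2 .$$
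Talagrand's inequality (Lemma \ref{lem:conc}(a)), applied conditionally on $\bz'$, and (\ref{eq:cond}) give
\begin{equation}\label{eq:tal}
\|Z\|_{L^p}\le C\Bigl(\|G\|_{L^p}+\|v\|_{L^p}\sqrt{p/m}+X_*p/m\Bigr).
\end{equation}

We claim that $mG/X_*$ is a self-bounding function of $\bz'$. Let $T_j=m^{-2}\sum_i\gs_{ij}X(x_i,x_j')$ and $\widehat\Gamma^{(j)}=\max_{\pi}\EX_\gs\|\sum_{l\ne j}T_l\|_*$, which does not depend on $z_j'$. Choosing column $j$ independently of the others and using Jensen's inequality shows that $\widehat\Gamma^{(j)}\le\widehat\Gamma_n$. Since $\|T_j\|_*\le X_*/m$, we have $\widehat\Gamma_n-\widehat\Gamma^{(j)}\le X_*/m$. Since $\sum_j\sum_{l\ne j}T_l=(m-1)\sum_lT_l$, we have $\sum_j(\widehat\Gamma_n-\widehat\Gamma^{(j)})\le\widehat\Gamma_n$. Averaging these three inequalities over $x_1,\dots,x_m$ proves the claim.

The variable $mv^2/X_*^2$ is self-bounding too, being a supremum of sums of terms in $[0,1]$. By (\ref{eq:square}), (\ref{eq:decouple}) and (\ref{eq:mean}), $\EX v^2\le V_*^2+4X_*\EX Z'\le V_*^2+CX_*\Gamma_n$. Lemma \ref{lem:conc}(b) now yields
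$$\|G\|_{L^p}\le C(\Gamma_n+X_*p/m),\qquad\|v\|_{L^p}^2\le C(V_*^2+X_*\Gamma_n+X_*^2p/m).$$
Insert these in (\ref{eq:tal}) and use $\sqrt{X_*\Gamma_np/m}\le\Gamma_n+X_*p/m$. We obtain
$$\|\Delta\|_{L^p}\le C\bigl(\Gamma_n+V_*\sqrt{p/n}+X_*p/n\bigr).$$
By Markov's inequality with $p=t+1$, with probability at least $1-\gd/2$,
\begin{equation}\label{eq:Delta}
\Delta\le C(\Gamma_n+\eta_n).
\end{equation}

{\bf\em Step 4}: The variance of $\theta^-$ is at most $q_{\rho^2}$. By Lemma \ref{lem:conc}(c), with probability at least $1-\gd/2$,
\begin{equation}\label{eq:Delta0}
\Delta_0\le C\bigl(\sqrt{q_\nu t/n}+t/n\bigr)
\end{equation}
for $\nu=\rho^2$. Since $q_{\rho^2}\le q_{U_n}+\Delta_0$, solving a quadratic inequality gives (\ref{eq:Delta0}) for $\nu=U_n$ as well, with a larger constant. As $\Delta_0\le1$, we also have $\Delta_0\le C\sqrt{t/n}$. Together with (\ref{eq:split}) and (\ref{eq:Delta}), this proves (a).

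Now let $b$ be $\nu$-optimal for $M$, with $\nu\in\{U_n,\rho^2\}$. By (\ref{eq:square}), $\nu k_M^2\le\|M\|^2(V_*^2+4X_*\Delta)$. Writing $|b|\le1+(|b|-1)_+$ and using (\ref{eq:offset}) and (\ref{eq:Delta0}), we get
$$|b|\Delta_0\le C\Bigl[\sqrt{\frac tn}+\|M\|\sqrt{\frac{(V_*^2+4X_*\Delta)t}n}+\|M\|\frac{X_*t}n\Bigr]\le C\Bigl[\sqrt{\frac tn}+\|M\|(\Delta+\eta_n)\Bigr].$$
This proves (b), and (\ref{eq:main}) follows from $\|M_\bz\|\le1/\sqrt\gl$.
\end{proof}

The maximum over couplings in (\ref{eq:gamma}) might appear costly. The next theorem shows that it loses nothing against either of the earlier averages.

\begin{theorem}\label{thm:compare}
For every norm and every distribution, $\Gamma_n\le A_n$ and $\Gamma_n\le CR_n$.
\end{theorem}

\begin{proof}
The first bound is the triangle inequality over the columns. For the second, draw $\gs$, given the sample, from the first vertex of the polytope $\Pi$ (in a fixed order) that attains (\ref{eq:gamma}). For a function $f$ on $\X^2$ put $Y_f=m^{-2}\sum_{i,j}\gs_{ij}f(x_i,x_j')$. Choose a finite subset $T$ of the unit ball such that $\|A\|_*\le2\max_{M\in T}|\langle A,M\rangle|$ for all $A\in\Sd$. Then $\Gamma_n\le2\EX\max_{M\in T}|Y_{k_M}|$.

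The constants $\rho^2k_M$ contribute at most $\|\EX X(x,x')\|_*\,\EX|\frac1m\sum_i\ep_i|$ to this expectation, which is at most $R_n$ by Jensen's inequality. For the centred class $\F=\{k_M-\rho^2k_M:M\in T\}$, symmetrisation gives $\EX\max_{f\in\F}|\sum_if(x_i,x_i')|\le2mR_n$. Lemma \ref{lem:chain}(c) therefore provides classes $\F_1\ni0$ and $\F_2$ with $\F\subset\F_1+\F_2$ and
$$\gamma_2(\F_1,L^2)\le C\sqrt mR_n,\qquad\gamma_1(\F_1,L^\infty)\le CmR_n,\qquad\EX\sup_{f\in\F_2}\frac1m\sum_i|f(x_i,x_i')|\le CR_n .$$
Discarding unused functions, we may take both classes finite.

The array $(x_i,x_j')$ splits into $m$ cyclic diagonals, each distributed as $(x_i,x_i')_{i\le m}$. Bounding $|Y_f|$ by $m^{-2}\sum_{i,j}|f(x_i,x_j')|$ thus gives $\EX\sup_{\F_2}|Y_f|\le CR_n$.

For any bounded $f$ and $p\ge2$, apply Khinchin's inequality within each column, and then the Minkowski and Cauchy--Schwarz inequalities across columns. This gives
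$$\bigl(\EX_\gs|Y_f|^p\bigr)^{1/p}\le\sqrt{\frac pm}\Bigl(\frac1{m^2}\sum_{i,j}f(x_i,x_j')^2\Bigr)^{1/2}.$$
By the same splitting and Lemma \ref{lem:conc}(b), the average on the right has $L^{p/2}$ norm at most $C(\|f\|_{L^2}^2+p\|f\|_{L^\infty}^2/m)$. Hence
$$\|Y_f\|_{L^p}\le C\Bigl(\sqrt{\frac pm}\,\|f\|_{L^2}+\frac pm\|f\|_{L^\infty}\Bigr).$$
Since $Y_f$ is linear in $f$, Lemma \ref{lem:chain}(a) gives $\EX\sup_{\F_1}|Y_f|\le CR_n$. Adding the three contributions finishes the proof.
\end{proof}

For $t\le n$ we have $\eta_n\le2X_*\sqrt{t/n}$, and for $t>n$ the bound of \cite{CGY} exceeds the largest possible loss. Thus Theorems \ref{thm:main}(a) and \ref{thm:compare} contain Theorems 3 and 4 of \cite{CGY} up to an absolute constant, including their uniform versions.

Because Theorem \ref{thm:main} holds for every norm, it can be localised by a change of norm. The usual argument for strongly convex objectives \cite{SSS} then gives a fast rate governed by $\Gamma_n$. Suppose that, for some $\mu>0$ and all $M,M'$,
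\begin{equation}\label{eq:sc}
\Bigl\|\frac{M+M'}2\Bigr\|^2\le\frac{\|M\|^2+\|M'\|^2}2-\frac\mu4\|M-M'\|^2 .
\end{equation}
The Schatten $p$-norm with $1<p\le2$ satisfies this with $\mu=p-1$ \cite{BCL}. Let $M_\gl$ minimise $J(M)=\min_b\E(M,b)+\gl\|M\|^2$.

\begin{corollary}\label{cor:fast}
Assume (\ref{eq:sc}) and fix $\gl>0$. With probability at least $1-\gd$, both $|\E(M_\bz,b_\bz)-\E_\bz(M_\bz,b_\bz)|$ and $\E(M_\bz,b_\bz)+\gl\|M_\bz\|^2-J(M_\gl)$ are at most
$$C\Bigl[\frac{(\Gamma_n+\eta_n)^2}{\mu\gl}+\|M_\gl\|\eta_n+\sqrt{\frac tn}\Bigr].$$
\end{corollary}

\begin{proof}
Put $\alpha=\Gamma_n+\eta_n$, $\zeta=\|M_\gl\|\eta_n+\sqrt{t/n}$ and $s=\|M_\bz-M_\gl\|$. Define a norm $\|\cdot\|'$ through its dual
$$\|A\|_*'=\frac{\|A\|_*}\alpha+\frac{|\langle A,M_\gl\rangle|}{\|M_\gl\|\eta_n},$$
omitting the last term if $M_\gl=0$. Bounding that term column by column shows that the complexity of the new norm satisfies $\Gamma_n'\le1+V_*/(\sqrt m\,\eta_n)\le3$. Since $\|A\|_*'\le2\|A\|_*/\eta_n$, we also have $\eta_n'\le2$. Finally, $\|M\|'\le\alpha\|M-M_\gl\|+\eta_n\|M_\gl\|$.

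Apply Theorem \ref{thm:main}(b) with the new norm. It bounds $|\E-\E_\bz|$ by $C(\alpha s+\zeta)$ at $(M_\bz,b_\bz)$, and by $C\zeta$ at $M_\gl$ with a $\rho^2$-optimal offset. The function $\min_b\E(\cdot,b)$ is convex. So (\ref{eq:sc}) and the optimality of $M_\gl$ and of $(M_\bz,b_\bz)$ give
$$\frac{\mu\gl s^2}2\le J(M_\bz)-J(M_\gl)\le\E(M_\bz,b_\bz)+\gl\|M_\bz\|^2-J(M_\gl)\le C(\alpha s+\zeta).$$
Hence either $\alpha s\le\zeta$ or $s\le C\alpha/(\mu\gl)$, and both bounds follow.
\end{proof}

For the Frobenius norm $\Gamma_n\le A_n\le X_*/\sqrt m$. When $t\le n$, the first term of Corollary \ref{cor:fast} is therefore at most $CX_*^2t/(\gl n)$, the order of the stability term without a logarithm. We shall see that it can be smaller by a factor of order $d$.

\section{Estimation of $\Gamma_n$ and Discussion}\label{sec:exm}

We now express the complexities through averages over single points. Let $\xi=x$ for similarity learning and $\xi=x-\EX x$ for metric learning, and define $\xi_i,\xi_j'$ accordingly. Put $\Sigma=\EX\xi\xi^\top$ and
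$$a_n=\EX\Bigl\|\frac1m\sum_{i=1}^m\ep_i\xi_i\Bigr\|_2,\qquad\kappa=\sup_{\|v\|_2\le1}\EX|\langle v,\xi\rangle|,\qquad Q_n=\EX\Bigl\|\frac1m\sum_{i=1}^m\ep_i\xi_i\xi_i^\top\Bigr\|_* .$$
Note that $a_n^2\le\tr(\Sigma)/m$ and $\kappa^2\le\|\Sigma\|_\op$. In this section $\wG_n$ is the complexity of similarity learning with inputs distributed as $\xi$.

\begin{lemma}\label{lem:upper}
\begin{itemize}
\item[(a)] If $\|\cdot\|\ge\|\cdot\|_F$, then $\wG_n\le Ca_n(\kappa+a_n)$.
\item[(b)] If $\|\cdot\|\ge\|\cdot\|_{(2,1)}$, then $\wG_n\le C(\kappa+a_n)\,\EX\|\frac1m\sum_i\ep_i\xi_i\|_\infty$.
\item[(c)] If $\|\cdot\|\ge\|\cdot\|_\op$, then $\wG_n\le a_n\EX\|\xi\|_2$.
\item[(d)] For metric learning with any norm, $\Gamma_n\le3Q_n+2\wG_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the sample and a law $\pi\in\Pi$, and let $S_j=\frac1m\sum_i\gs_{ij}\xi_i$. For (a)--(c) we must bound $\EX_\gs\sup_{\|M\|\le1}|\frac1m\sum_jS_j^\top M\xi_j'|$. Set
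$$\hat\kappa=\max_{s\in\{\pm1\}^m}\Bigl\|\frac1m\sum_js_j\xi_j'\Bigr\|_2=\sup_{\|v\|_2\le1}\frac1m\sum_j|\langle v,\xi_j'\rangle| .$$
Symmetrisation and the ordinary contraction principle give $\EX\hat\kappa\le\kappa+2a_n$. For any vectors $\zeta_j$ depending on $\gs$, Lemma \ref{lem:groth} gives
\begin{equation}\label{eq:groth}
\EX_\gs\Bigl\|\frac1m\sum_j\zeta_j\xi_j'^\top\Bigr\|_F^2=\frac1{m^2}\sum_{j,l}\langle\xi_j',\xi_l'\rangle\,\EX_\gs\langle\zeta_j,\zeta_l\rangle\le2\hat\kappa^2\max_j\EX_\gs\|\zeta_j\|_2^2 .
\end{equation}
For (a) take $\zeta_j=S_j$. For (b), let $M_\ell$ denote the rows of $M$, so that
$$\sum_j|S_j^\top M\xi_j'|\le\sum_\ell\sum_j\|S_j\|_\infty|\langle M_\ell,\xi_j'\rangle|\le\|M\|_{(2,1)}\max_{s\in\{\pm1\}^m}\Bigl\|\sum_js_j\|S_j\|_\infty\xi_j'\Bigr\|_2,$$
and take the scalars $\zeta_j=s_j\|S_j\|_\infty$ at a maximising $s$. In both cases Lemma \ref{lem:moments}(a) replaces the second moment of the norm of $S_j$ by its first moment. The claims follow because the two halves of the sample are independent. Part (c) follows from $|S_j^\top M\xi_j'|\le\|S_j\|_2\|\xi_j'\|_2$.

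For (d), write $X(x_i,x_j')=\xi_i\xi_i^\top+\xi_j'\xi_j'^\top+2\wX(\xi_i,\xi_j')$. The first term contributes at most $Q_n$, by the triangle inequality over columns, and the last at most $2\wG_n$. For the middle term let $\bar\gs_j=\frac1m\sum_i\gs_{ij}$, so that $\EX\|\bar\gs\|_2^2=1$. The Cauchy--Schwarz and Khinchin inequalities give
$$\Bigl\|\sum_j\bar\gs_j\xi_j'\xi_j'^\top\Bigr\|_*\le\|\bar\gs\|_2\sup_{\|M\|\le1}\Bigl(\sum_j(\xi_j'^\top M\xi_j')^2\Bigr)^{1/2}\le\sqrt2\,\|\bar\gs\|_2\,\EX_\ep\Bigl\|\sum_j\ep_j\xi_j'\xi_j'^\top\Bigr\|_* .$$
Its contribution is therefore at most $\sqrt2\,Q_n$.
\end{proof}

To judge the sharpness of these estimates, fix the law of $x$ and consider, in either model,
$$D_n(B)=\sup_\rho\ \EX_\bz\sup_{\|M\|\le B,\ |b|\le2}|\E(M,b)-\E_\bz(M,b)| ,$$
where $\rho$ ranges over all ways of labelling these inputs. By (\ref{eq:split}) and (\ref{eq:mean}),
\begin{equation}\label{eq:Dupper}
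D_n(B)\le C\bigl(B\,\Gamma_n+n^{-1/2}\bigr).
\end{equation}
We say that the complexity is \emph{attained} if $D_n(B)\ge cB\,\Gamma_n$ for every $B>0$. The next lemma holds for both models and every norm. Letting $B\to\infty$ in (\ref{eq:Dupper}) shows that it also gives lower bounds for the complexity itself.

\begin{lemma}\label{lem:lower}
For a measurable $s:\X\to\{\pm1\}$, let $H_s(x)=\EX_{x'}[s(x')X(x,x')]$. Then, for all $B>0$,
$$D_n(B)\ge cB\,\EX\Bigl\|\frac1m\sum_{i=1}^m\ep_iH_s(x_i)\Bigr\|_*,\qquad D_n(B)\ge cB\,\EX\Bigl\|\frac1{m^2}\sum_{i,j=1}^m\ep_i\ep_j'X(x_i,x_j')\Bigr\|_* .$$
\end{lemma}

\begin{proof}
With $u=rk_M$ we have $\Phi_{M,2}+\Phi_{M,-2}=(u-1)_++(u+3)_+$. Hence
$$rk_M-1=\Phi_{M,2}+\Phi_{M,-2}-3\Phi_{M/3,0}-\Phi_{-M,0}.$$
It follows that $6D_n(B)\ge B\,\EX\|T\|_*$ for every labelling, where $T=(U_n-\rho^2)(rX)$. We use labels in $\{\pm1\}$, so that $r=yy'$.

First let $y=\beta s(x)$, where $\beta$ is an independent sign with $\PR(\beta=1)=3/4$. In the Hoeffding decomposition $T=L+W$, the linear part is $L=\frac1n\sum_i(y_iH_s(x_i)-\EX[yH_s(x)])$. Resample each $z_i$ independently with probability $1/2$, and let $T^\circ$ be the conditional mean of the new value of $T$ given $\bz$. Then $T^\circ=L/2+W/4$, so $L=4T^\circ-T$ and $\EX\|L\|_*\le5\EX\|T\|_*$. If $\beta_i'$ are independent copies of the $\beta_i$, then $\beta_i-\beta_i'$ is symmetric with $\EX|\beta_i-\beta_i'|=3/4$. By Jensen's inequality,
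$$2\EX\|L\|_*\ge\frac1n\EX\Bigl\|\sum_{i=1}^n(\beta_i-\beta_i')s(x_i)H_s(x_i)\Bigr\|_*\ge\frac3{4n}\EX\Bigl\|\sum_{i=1}^m\ep_iH_s(x_i)\Bigr\|_* .$$
This proves the first bound.

Next let the labels be uniform signs independent of the inputs. Reversing $y_1,\dots,y_m$ preserves the law of $T$, and half the resulting difference is $\frac2{n(n-1)}\sum_{i\le m<j}y_iy_jX(x_i,x_j)$. Averaging out $y_n$ when $n$ is odd gives the second bound.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let the input distribution be arbitrary.
\begin{itemize}
\item[(a)] For similarity learning with $\|\cdot\|_F\le\|\cdot\|\le\|\cdot\|_\tr$, we have $\wG_n\asymp a_n(\kappa+a_n)$.
\item[(b)] For metric learning with $\|\cdot\|_F\le\|\cdot\|\le\|\cdot\|_\tr$ or $\|\cdot\|_\op\le\|\cdot\|\le\|\cdot\|_F$, and in particular with any Schatten norm, we have $\Gamma_n\asymp Q_n+\kappa a_n$.
\end{itemize}
In each case the complexity is attained.
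\end{theorem}

\begin{proof}
In all cases $\|\cdot\|_*\ge\|\cdot\|_\op$. Let $v$ attain $\kappa$, let $s={\rm sign}\langle v,\xi\rangle$ with ${\rm sign}\,0=1$, and let $u=\EX[s\xi]$. Then $\|u\|_2\ge\kappa$. We shall use the inequality $\|ww'^\top+w'w^\top\|_\op\ge\|w\|_2\|w'\|_2$, valid for any two vectors.

(a) The upper bound is Lemma \ref{lem:upper}(a). Since $H_s=-\frac12(\xi u^\top+u\xi^\top)$, the two expectations in Lemma \ref{lem:lower} are at least $\kappa a_n/2$ and $a_n^2/2$.

(b) By Jensen's inequality, $Q_n\ge\EX\|\xi\xi^\top\|_*/m\ge a_n^2$. In the first range of norms the upper bound thus follows from Lemma \ref{lem:upper}(a) and (d). In the second range $\|\cdot\|_*\ge\|\cdot\|_F$, so
$$Q_n\ge\frac1{\sqrt2\,m}\EX\Bigl(\sum_i\|\xi_i\|_2^4\Bigr)^{1/2}\ge\frac{\EX\|\xi\|_2^2}{\sqrt{2m}}\ge\frac{a_n\EX\|\xi\|_2}{\sqrt2},$$
and we use Lemma \ref{lem:upper}(c) and (d).

For the lower bound put $e_m=\EX|\frac1m\sum_i\ep_i|$. The constant function $1$ has $H_1=\xi\xi^\top+\Sigma$. The corresponding expectation in Lemma \ref{lem:lower} is at least $Q_n-e_m\|\Sigma\|_*$, and by Jensen's inequality it is at least $2e_m\|\Sigma\|_*$. It is therefore at least $2Q_n/3$, so that
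\begin{equation}\label{eq:Qlower}
D_n(B)\ge cB\,Q_n\qquad\hbox{for metric learning with any norm.}
\end{equation}
For the function $s$ chosen above,
$$H_s=(\EX s)\,\xi\xi^\top-(\xi u^\top+u\xi^\top)+\EX[s\,\xi\xi^\top].$$
As $e_m\|\EX[s\,\xi\xi^\top]\|_\op\le e_m\|\Sigma\|_\op\le Q_n$, the corresponding expectation is at least $\kappa a_n-2Q_n$. Combining this with (\ref{eq:Qlower}) gives $D_n(B)\ge cB(Q_n+\kappa a_n)$.
\end{proof}

For Frobenius-norm similarity learning, Theorem \ref{thm:sharp} gives
$$\wG_n\le C\Bigl(\sqrt{\frac{\|\Sigma\|_\op\,\tr(\Sigma)}n}+\frac{\tr(\Sigma)}n\Bigr),$$
to be compared with $\sup_x\|x\|_2^2/\sqrt n$ in \cite{CGY}. We next evaluate the four regularisers of that paper on isotropic data.

\begin{example}[The discrete cube]\label{ex:cube}
Let $x$ be uniform on $\X=\{\pm1\}^d$ and let $n\ge d\ge2$. The complexities have the following exact orders, and all of them are attained.
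\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Norm & factor of $(\gl n)^{-1/2}$ in \cite{CGY} & $\sqrt n\,\Gamma_n$ (metric) & $\sqrt n\,\wG_n$ (similarity)\\ \hline
Frobenius & $d$ & $d$ & $\sqrt d$\\
Trace & $d$ & $\sqrt d$ & $\sqrt d$\\
Mixed $(2,1)$ & $\sqrt{d\ln d}$ & $\sqrt d$ & $\sqrt{\ln d}$\\
$L^1$ & $\sqrt{\ln d}$ & $\sqrt{\ln d}$ & $\sqrt{\ln d}$
\end{tabular}
\end{center}
For fixed $\gd$, the last two columns also give the order of the whole factor of $(\gl n)^{-1/2}$ in (\ref{eq:main}).
\end{example}

\begin{proof}
Here $\xi=x$, $\kappa=1$ and $a_n\asymp\sqrt{d/n}\le1$. The coordinates of $S=\frac1m\sum_i\ep_ix_i$ are independent averages of $m\ge d/3$ signs, so $\EX\|S\|_\infty\asymp\sqrt{(\ln d)/n}$.

For similarity learning, the first two rows follow from Theorem \ref{thm:sharp}(a). In the last two rows the upper bound is Lemma \ref{lem:upper}(b). For the lower bound, take $s(x)$ to be the first coordinate of $x$ in Lemma \ref{lem:lower}. Then $H_s(x)=-\frac12(xe_1^\top+e_1x^\top)$, and both dual norms dominate the largest absolute entry.

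For metric learning, Lemma \ref{lem:upper}(d) and (\ref{eq:Qlower}) reduce the claim to the order of $Q_n=\EX\|A\|_*$, where $A=\frac1m\sum_i\ep_ix_ix_i^\top$. Each row $A_\ell$ has the law of $S$. Lemma \ref{lem:moments}(a) gives $\EX\|A\|_F\asymp d/\sqrt n$. The largest absolute entry of $A$ has mean of order $\sqrt{(\ln d)/n}$, by a union bound from above and by a single row from below. This settles the Frobenius and $L^1$ norms.

The other two norms are at most $\sqrt d\,\|\cdot\|_F$, so $\|A\|_*\ge\|A\|_F/\sqrt d$ and $Q_n\ge c\sqrt{d/n}$. Both of their duals are at most $\|\cdot\|_\op$. For a unit vector $v$, the variables $\ep_i\langle v,x_i\rangle^2$ are centred and sub-exponential with an absolute constant. Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points gives $\EX\|A\|_\op\le C(\sqrt{d/n}+d/n)\le C\sqrt{d/n}$.

It remains to bound $\eta_n$. We have $\EX s_M^2=\|M\|_F^2$ and $\EX d_M^2\le C(\tr(M)^2+\|M\|_F^2)$. So $V_*\le C$, except for Frobenius-norm metric learning, where $V_*\le C\sqrt d$. In the four rows, $X_*$ is at most $4d$, $4d$, $4\sqrt d$ and $4$. Since $n\ge d$, in every case $\eta_n$ is at most $Ct$ times the complexity.
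\end{proof}

The gains for similarity learning with the Frobenius and $(2,1)$-norms are beyond the reach of the earlier averages. Indeed $\|\wX(x,x')\|_F\ge d/\sqrt2$ on the cube. By Lemma \ref{lem:moments}(a), both $\widetilde R_n$ and $\widetilde A_n$ are then at least $cd/\sqrt n$ for the Frobenius norm, and at least $c\sqrt{d/n}$ for the $(2,1)$-norm. Likewise, for Frobenius-norm similarity learning at fixed $\gd$, the first term of Corollary \ref{cor:fast} has order $d/(\gl n)$, while the stability term has order $d^2/(\gl n)$.

The table also answers, on the cube, the question about the trace norm raised in \cite{CGY}. For metric learning this norm gains a factor $\sqrt d$ over the Frobenius norm, in line with the related results of \cite{JMN,Latorre}, but no uniform bound logarithmic in $d$ is possible. That gain relies on the smaller role of $X_*$ in Theorem \ref{thm:main}. The last example shows that the term $R_n$ can itself be too large for metric learning.

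\begin{example}[Trace-norm metric learning with sparse inputs]\label{ex:sparse}
Let $d\ge8$, $n\ge d\ln d$ and $q=d^{-1/3}$, and let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$. With probability $q$ let $x$ be uniform on $\{\pm\sqrt q\,e_0\}$, and otherwise let it be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For metric learning with the trace norm,
$$\Gamma_n+\eta_n\le Ct\sqrt{\frac{\ln d}{dn}},\qquad\hbox{whereas}\qquad R_n\ge\frac c{d^{1/3}\sqrt n},\qquad A_n\ge\frac c{\sqrt n}.$$
\end{example}

\begin{proof}
The matrix $\sum_i\ep_ix_ix_i^\top$ is diagonal. Each diagonal entry is a sum of $m$ independent centred variables, bounded by $1$ and of variance at most $1/d$. Bernstein's inequality and $n\ge d\ln d$ give $Q_n\le C\sqrt{(\ln d)/(dn)}$. Also $\kappa\le q^{3/2}+d^{-1/2}=2/\sqrt d$ and $a_n\le m^{-1/2}$, so Theorem \ref{thm:sharp}(b) bounds $\Gamma_n$. The trace-norm ball is the convex hull of the matrices $\pm vv^\top$ with $\|v\|_2=1$. Hence $V_*^2\le16\sup_v\EX\langle v,x\rangle^4\le16/d$. Together with $X_*=4$, this bounds $\eta_n$.

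For the lower bounds, the spectral norm dominates the Euclidean norm of any column, to which we apply Lemma \ref{lem:moments}(a). With probability at least $q$, exactly one of $x_i,x_i'$ lies on the axis of $e_0$, and then column $0$ of $X(x_i,x_i')$ has norm at least $\sqrt q$. The number $N$ of such pairs is binomial and $mq\ge1$, so $R_n\ge c\sqrt q\,\EX\sqrt N/m\ge cq/\sqrt n$. With probability at least $1/2$ we have $x_1'=\pm e_k$ for some $k\ge1$. Column $k$ of $X(x_i,x_1')$ then has norm at least $1$ unless $x_i=x_1'$, which gives $A_n\ge c/\sqrt n$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

We have shown that the generalisation error of regularised metric and similarity learning is controlled by a coupled Rademacher complexity. The resulting bound contains that of \cite{CGY} for every norm and improves it by a power of the dimension in several standard cases. Its leading term is of the right order in the settings of Theorem \ref{thm:sharp} and Example \ref{ex:cube}. Three limitations suggest further work.

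Firstly, we do not claim that $\Gamma_n$ is attained for every norm and distribution. For the $(2,1)$ and $L^1$ norms we have proved this only on the cube.

Secondly, our lower bounds concern the uniform deviation under the least favourable labelling. They do not exclude smaller errors for a particular solution, as Corollary \ref{cor:fast} illustrates. We have not determined the minimax excess error.

Finally, the constants in \cite{CGY} are explicit, whereas ours inherit the unspecified constants of the decomposition theorems. A direct proof of $\Gamma_n\le CR_n$ with a small constant would be of interest.

\section*{Appendix}

We first state the known results used above, and then prove the contraction inequality. For a metric space $(T,\varrho)$ and $\alpha\in\{1,2\}$, let
$$\gamma_\alpha(T,\varrho)=\inf\ \sup_{u\in T}\ \sum_{l\ge0}2^{l/\alpha}\varrho(u,N_l),$$
where the infimum is over subsets $N_l\subset T$ with $|N_0|=1$ and $|N_l|\le2^{2^l}$.

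\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(a)] (Generic chaining \cite{Tal}.) If a separable process satisfies $\|Y_u-Y_w\|_{L^p}\le\sqrt p\,\varrho_2(u,w)+p\,\varrho_1(u,w)$ for all $p\ge2$, then
$$\EX\sup_{u,w\in T}|Y_u-Y_w|\le C\bigl(\gamma_2(T,\varrho_2)+\gamma_1(T,\varrho_1)\bigr).$$
\item[(b)] (Bednorz and Lata{\l}a \cite{BL}.) For every bounded $W\subset\R^m$ there are $T_1,T_2\subset\R^m$ with $W\subset T_1+T_2$ and
$$\sup_{u\in T_1}\|u\|_1+\gamma_2(T_2,\ell^2)\le C\,\EX\sup_{w\in W}\langle\ep,w\rangle .$$
\item[(c)] (Bednorz and Martynek \cite{BMa}; see also \cite[Section 6.8]{Tal}.) Let $\omega_1,\dots,\omega_m$ be i.i.d., let $\F$ be a finite class of bounded centred functions, and let $S=\EX\max_{f\in\F}|\sum_if(\omega_i)|$. Then $\F\subset\F_1+\F_2$ with $0\in\F_1$ and
$$\sqrt m\,\gamma_2(\F_1,L^2)+\gamma_1(\F_1,L^\infty)+\EX\sup_{f\in\F_2}\sum_i|f(\omega_i)|\le CS .$$
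\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $W\subset\R^m$ be bounded, let $Y=\sup_{w\in W}|\langle\ep,w\rangle|$ and let $p\ge2$.
\begin{itemize}
\item[(a)] (Khinchin--Kahane inequalities \cite{LO,PG}.) $\|Y\|_{L^2}\le\sqrt2\,\EX Y$, $\|Y\|_{L^p}\le\sqrt p\,\|Y\|_{L^2}$ and $\|Y\|_{L^{2p}}\le\sqrt3\,\|Y\|_{L^p}$.
\item[(b)] (Dilworth and Montgomery-Smith \cite{DMS}.) $\|Y\|_{L^p}\le C\bigl(\EX Y+\sup_{w\in W}\|\langle\ep,w\rangle\|_{L^p}\bigr)$.
\end{itemize}
\end{lemma}

A function $S\ge0$ of independent variables is \emph{self-bounding} if there are functions $S_j$, not depending on the $j$th variable, with $0\le S-S_j\le1$ and $\sum_j(S-S_j)\le S$.

\begin{lemma}\label{lem:conc}
Let $p\ge1$.
\begin{itemize}
\item[(a)] (Talagrand's inequality \cite[Chapter 12]{BLM}.) Let $Z=\sup_f|(\rho_m-\rho)f|$, where the supremum is over a separable class with $|f|\le H$ and $\rho f^2\le v^2$. Then $\|Z\|_{L^p}\le C(\EX Z+v\sqrt{p/m}+Hp/m)$.
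\item[(b)] (\cite[Chapter 6]{BLM}.) A self-bounding function satisfies $\|S\|_{L^p}\le C(\EX S+p)$.
\item[(c)] (Hoeffding \cite{Hoef}.) Let $h$ be a symmetric kernel with values in $[0,1]$ and variance at most $q$. For $u>0$, with probability at least $1-2e^{-u}$ we have $|U_nh-\rho^2h|\le C(\sqrt{qu/m}+u/m)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Little Grothendieck inequality; see \cite{Nes}]\label{lem:groth}
If $(a_{jl})$ is positive semi-definite and $u_1,\dots,u_m$ lie in the unit ball of a Hilbert space, then
$$\sum_{j,l}a_{jl}\langle u_j,u_l\rangle\le\frac\pi2\max_{s\in\{\pm1\}^m}\sum_{j,l}a_{jl}s_js_l .$$
\end{lemma}

Recall that $\phi_\tau(u)=(u+\tau)_+-\tau_+$; on vectors it acts coordinatewise. The ordinary contraction principle deals with one value of $\tau$. Since the offset is free, we need all values together, and we need a comparison of tails. The passage from moments to tails below follows the method of \cite{PMS}.

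\begin{lemma}\label{lem:tail}
There is an absolute constant $C_0$ with the following property. For a bounded nonempty $W\subset\R^m$ and $I\subset\{1,\dots,m\}$, let
$$Y_0=\sup_{w\in W}|\langle\ep,w\rangle|,\qquad Y=\sup_{w\in W,\ \tau\in\R}\Bigl|\sum_{i\in I}\ep_i\phi_\tau(w_i)\Bigr| .$$
Then $\PR(Y>C_0)\le16\,\PR(Y_0>1)$.
\end{lemma}

\begin{proof}
We may assume that $0\in W$ and $W\ne\{0\}$. We first show that, for an absolute constant $K$,
\begin{equation}\label{eq:mom}
\|Y\|_{L^p}\le K\|Y_0\|_{L^p}\qquad(p\ge2).
\end{equation}
Deleting the coordinates outside $I$ does not increase the right side, so here we may take $I=\{1,\dots,m\}$.

Let $T_1,T_2$ be given by Lemma \ref{lem:chain}(b). Since $0\in T_1+T_2$ and the diameter of $T_2$ is at most $2\gamma_2(T_2,\ell^2)$, the radius $D=\sup_{u\in T_2}\|u\|_2$ is at most $C\EX Y_0$. As $\phi_\tau$ is $1$-Lipschitz,
$$Y\le\sup_{u\in T_1}\|u\|_1+\sup_{w\in T_3}|\langle\ep,w\rangle|,\qquad T_3=\{\phi_\tau(u):u\in T_2,\ \tau\in\R\}.$$
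When $\tau$ increases, each coordinate $\phi_\tau(u_i)$ moves continuously and monotonically from $0$ to $u_i$. Hence, for $\tau<\tau'$,
$$\|\phi_{\tau'}(u)-\phi_\tau(u)\|_2^2\le\|\phi_{\tau'}(u)\|_2^2-\|\phi_\tau(u)\|_2^2 .$$
So for $u\in T_2$ and every integer $N\ge1$, the curve $\{\phi_\tau(u):\tau\in\R\}$ has a $D/\sqrt N$-net of at most $N$ points.

Let $(N_l)$ be subsets of $T_2$ as in the definition of $\gamma_2$. For each point of $N_l$ take such a net with $N=2^{2^l}$, and let $N_{l+1}'\subset T_3$ be the union of these nets. Put $N_0'=\{0\}$. Then $|N_{l+1}'|\le2^{2^{l+1}}$ and
$${\rm dist}(\phi_\tau(u),N_{l+1}')\le{\rm dist}(u,N_l)+D\,2^{-2^{l-1}}\qquad(u\in T_2,\ \tau\in\R).$$
Thus $\gamma_2(T_3,\ell^2)\le C(\gamma_2(T_2,\ell^2)+D)$, and Lemma \ref{lem:chain}(a) gives $\EX Y\le C\EX Y_0$. Moreover $|\phi_\tau(w_i)|\le|w_i|$, so by convexity $\|\langle\ep,\phi_\tau(w)\rangle\|_{L^p}\le\|\langle\ep,w\rangle\|_{L^p}\le\|Y_0\|_{L^p}$. Lemma \ref{lem:moments}(b) now gives (\ref{eq:mom}).

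For $p\ge2$, the Paley--Zygmund inequality and Lemma \ref{lem:moments}(a) give
$$\PR\bigl(Y_0>\tfrac12\|Y_0\|_{L^p}\bigr)\ge(1-2^{-p})^2\,3^{-p}\ge4^{-p}.$$
Let $q=\PR(Y_0>1)$. There is nothing to prove if $q\ge1/16$. Otherwise take any $p\ge2$ with $4^{-p}>q$. The last display forces $\|Y_0\|_{L^p}<2$, so (\ref{eq:mom}) and Markov's inequality give $\PR(Y>8K)\le4^{-p}$. Letting $4^{-p}$ decrease to $q$ proves the lemma with $C_0=8K$.
\end{proof}

\begin{lemma}[Coupled contraction]\label{lem:contraction}
Let $\K\subset\R^{m\times m}$ be bounded and nonempty, and let $\theta\in\{0,1\}^{m\times m}$. Then
$$\EX_\ep\sup_{k\in\K,\ \tau\in\R}\Bigl|\sum_{i,j}\ep_i\theta_{ij}\phi_\tau(k_{ij})\Bigr|\le16C_0\max_{\pi\in\Pi}\EX_{\gs\sim\pi}\sup_{k\in\K}\Bigl|\sum_{i,j}\gs_{ij}k_{ij}\Bigr| .$$
\end{lemma}

\begin{proof}
Write $k_j$ for the $j$th column of $k$, and $\Omega$ for the maximum on the right. This maximum is a finite transport problem with $m$ prescribed marginals. By linear programming duality there are functions $f_j:\{\pm1\}^m\to\R$ with $\sum_j\EX f_j(\ep)=\Omega$ and
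\begin{equation}\label{eq:dual}
\sup_{k\in\K}\Bigl|\sum_j\langle s_j,k_j\rangle\Bigr|\le\sum_jf_j(s_j)\qquad\hbox{for all }s_1,\dots,s_m\in\{\pm1\}^m .
\end{equation}
The left side is unchanged when all the $s_j$ are reversed. We may therefore replace each $f_j$ by its even part. Define
$$g_j=f_j-\min f_j,\qquad\psi_j(k)=\max_{s\in\{\pm1\}^m}\bigl[\langle s,k_j\rangle-g_j(s)\bigr].$$
The function $g_j$ is even, nonnegative and vanishes somewhere. Hence $\psi_j(k)\ge0$ and
\begin{equation}\label{eq:young}
|\langle s,k_j\rangle|\le\psi_j(k)+g_j(s)\qquad\hbox{for all $s$ and $k$.}
\end{equation}
Choosing each $s_j$ in (\ref{eq:dual}) to attain $\psi_j(k)$ gives $\sum_j\psi_j(k)\le\sum_j\min f_j$. That is,
\begin{equation}\label{eq:budget}
\sup_{k\in\K}\sum_j\psi_j(k)+\sum_j\EX g_j(\ep)\le\Omega .
\end{equation}

The penalties $\psi_j$ allow us to treat the columns separately. Let
$$Z_j=\sup_{k\in\K,\ \tau\in\R}\Bigl[\Bigl|\sum_i\ep_i\theta_{ij}\phi_\tau(k_{ij})\Bigr|-C_0\psi_j(k)\Bigr].$$
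For $u>0$ apply Lemma \ref{lem:tail} with $W=\{k_j/(\psi_j(k)+u):k\in\K\}$ and $I=\{i:\theta_{ij}=1\}$. Since $\phi_\tau(w)$ is positively homogeneous in $(\tau,w)$, the event $Z_j>C_0u$ implies $Y>C_0$. By (\ref{eq:young}), the event $Y_0>1$ implies $g_j(\ep)>u$. Therefore
$$\PR(Z_j>C_0u)\le16\,\PR(g_j(\ep)>u),$$
and integration over $u$ gives $\EX(Z_j)_+\le16C_0\EX g_j(\ep)$. The left side of the lemma is at most $C_0\sup_k\sum_j\psi_j(k)+\sum_j\EX(Z_j)_+$, which by (\ref{eq:budget}) is at most $16C_0\Omega$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCL} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{BL} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{BMa} W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50, 2022.
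\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CGY} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning} 102, 2016. arXiv:1207.5437.
\bibitem{Chechik} G. Chechik, V. Sharma, U. Shalit and S. Bengio. Large scale online learning of image similarity through ranking. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.} 36, 2008.
\bibitem{PG} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{PMS} V. de la Pe\~na, S. Montgomery-Smith and J. Szulga. Contraction and decoupling inequalities for multilinear forms and U-statistics. \emph{Ann. Probab.} 22, 1994.
\bibitem{DMS} S. Dilworth and S. Montgomery-Smith. The distribution of vector-valued Rademacher series. \emph{Ann. Probab.} 21, 1993.
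\bibitem{GY} Z.-C. Guo and Y. Ying. Guaranteed classification via regularized similarity learning. \emph{Neural Computation} 26, 2014.
\bibitem{vH} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
\bibitem{Hoef} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{JMN} L. Jain, B. Mason and R. Nowak. Learning low-dimensional metrics. \emph{NIPS}, 2017.
\bibitem{Jin} R. Jin, S. Wang and Y. Zhou. Regularized distance metric learning: theory and algorithm. \emph{NIPS}, 2009.
\bibitem{Kar} P. Kar, B. Sriperumbudur, P. Jain and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. \emph{ICML}, 2013.
\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109, 1994.
\bibitem{Latorre} F. Latorre, L. Dadi, P. Rolland and V. Cevher. The effect of the intrinsic dimension on the generalization of quadratic classifiers. \emph{NeurIPS}, 2021.
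\bibitem{LLK} Y. Lei, A. Ledent and M. Kloft. Sharper generalization bounds for pairwise learning. \emph{NeurIPS}, 2020.
\bibitem{LLT} Y. Lei, S.-B. Lin and K. Tang. Generalization bounds for regularized pairwise learning. \emph{IJCAI}, 2018.
\bibitem{Nes} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{NN} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{SSS} K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. \emph{NIPS}, 2008.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. Second edition, Springer, 2021.
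\bibitem{VB} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. \emph{NIPS}, 2015.
\bibitem{WS} K. Weinberger and L. Saul. Distance metric learning for large margin nearest neighbor classification. \emph{J. Mach. Learn. Res.} 10, 2009.
\bibitem{Xing} E. Xing, A. Ng, M. Jordan and S. Russell. Distance metric learning with application to clustering with side-information. \emph{NIPS}, 2002.
\bibitem{YZJ} H.-J. Ye, D.-C. Zhan and Y. Jiang. Fast generalization rates for distance metric learning. \emph{Machine Learning} 108, 2019.
\end{thebibliography}

\end{document}
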